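# Phase Retrieval Without Calibration: Global Stability for Unknown Gaussian Sensing Vectors and Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study phase retrieval when the sensing vectors are completely unknown. The same $M$ vectors measure $K$ unknown signals in $\mathbb C^N$, and all vectors and signals are independent standard complex Gaussians. Suppose $CN\le M,K\le e^{N/C}$ for an absolute constant $C$. We prove that, with high probability, the intensities determine the whole complex field up to row phases, column phases and conjugation. The inverse is Lipschitz at the true field, with an absolute constant, against every competing matrix of rank at most $N$. No calibration, initial estimate or conditioning of the competitor is assumed. It follows that, under Gaussian errors, multi-signal total least squares (TLS) with maximum likelihood weights obeys a field error bound that does not depend on the level of the sensing vector error. The proof rests on a dimension-free averaged form of Wigner's symmetry theorem and on a principle that transfers it to linearly many samples. The guarantees concern global solutions. We do not give an efficient algorithm.

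**Index Terms.** Phase retrieval, total least squares, unknown sensing vectors, matrix factorization, Wigner's theorem.

## I. Introduction

An intensity detector behind a scattering medium records
$$
y_{mk}\approx\tfrac1N|a_m^*x_k|^2,\qquad 1\le m\le M,\quad 1\le k\le K, \tag{1}
$$
where $a_m\in\mathbb C^N$ are sensing vectors and $x_k\in\mathbb C^N$ are signals. Let $A$ have rows $a_m^*$ and let $X$ have columns $x_k$. Most recovery guarantees take $A$ as known, whereas in practice it comes from a calibration with its own errors.

Gupta and Dokmanić [1] proposed total least squares (TLS) phase retrieval, which corrects the sensing vectors while estimating one signal. The correction changes each sensing vector only in the direction of that signal. They suggested, as future work, using many signals to denoise the sensing vectors themselves. With intensities $Y$ and a nominal matrix $A_0$, the multi-signal objective is
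$$
\mathcal J(\hat A,\hat X)=\lambda_a\|A_0-\hat A\|_F^2+\lambda_y\big\|Y-\tfrac1N|\hat A\hat X|^2\big\|_F^2, \tag{2}
$$
where moduli and their squares are taken entrywise.

The basic question is how accurate $A_0$ has to be. We show that in the Gaussian model the field $AX/\sqrt N$ can be recovered, up to its unavoidable symmetries, without any $A_0$. A constant multiple of $N$ sensors and signals suffices. This order is necessary: if $\min(M,K)\le N$, every assignment of phases to the data has rank at most $N$.

Two features make this regime difficult. First, lifting only shows that $|AX|^2$ has rank at most $N^2$, which is no constraint when $M$ and $K$ are of order $N$. Second, the competing matrices have as many degrees of freedom as the random matrix $AX$, so a direct union bound has no room to work.

### A. Related work

With known Gaussian sensing vectors, stable phase retrieval is well understood [2]–[4]. Low-rank phase retrieval [5], [6] couples several signals but keeps the measurement operators known. Self-calibration [7], [8] and blind deconvolutional phase retrieval [9] allow unknown gains or filters, with known sensing matrices or subspaces. Gupta et al. [10] recover phases behind an unknown medium by controlling the inputs. The analysis in [1] is first order in the errors and treats one signal.

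Goucha and Gouveia [11] study the smallest rank of a complex matrix with prescribed moduli. Their results are algebraic and do not give stability constants. We know of no earlier global, dimension-free stability theorem for (1) with both factors unknown.

Wigner's theorem says that a bijection of rays preserving all transition probabilities is induced by a unitary or antiunitary map [12]. The robust version in [13] has dimension-dependent constants. For worst-case norm approximation, some dependence on dimension is unavoidable [14], [15]. Our version measures errors on average and has no such dependence.

Several ingredients are borrowed. Summarizing an assignment by a small random subsample comes from property testing [16]. Exchanging the halves of two instances with the same summary is the rectangle argument of communication complexity. We combine these with Talagrand's transportation inequality [17]. Identity (11) below is analogous to Zanardi's formula for entangling power [18], and Appendix B uses the small-ball method [19].

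### B. Contributions and paper organization

Section II states the stability theorem and its consequences for TLS. Section III proves the averaged Wigner theorem, which corresponds to infinitely many sensors and signals. Section IV transfers statements of this kind to $O(N)$ sensors and signals. We use the transfer once for distant competitors and once for nearby ones. Section V completes the proofs and Section VI concludes. Appendix A lists the standard tools, labeled T1–T6, and Appendix B proves an auxiliary stability estimate.

## II. Multi-signal TLS for phase retrieval

### A. Stability without calibration

Throughout, $A\in\mathbb C^{M\times N}$ and $X\in\mathbb C^{N\times K}$ have independent standard complex Gaussian entries, and
$$Z=AX/\sqrt N .$$
The letters $D,D'$ denote diagonal unitary matrices. The matrices $DZD'$ and $D\bar ZD'$ have the same rank and moduli as $Z$, so we define
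$$
\operatorname{dist}(Z',Z)=\min_{D,D'}\min\big\{\|Z'-DZD'\|_F,\ \|Z'-D\bar ZD'\|_F\big\}.
$$

**Theorem 1.** There is an absolute constant $C$ with the following property. If
$$CN\le M,K\le e^{N/C}, \tag{3}$$
then with probability at least $1-e^{-N/C}$, every $Z'\in\mathbb C^{M\times K}$ of rank at most $N$ satisfies
$$
\operatorname{dist}(Z',Z)\le C\min\Big\{\big\||Z'|-|Z|\big\|_F,\ \big\||Z'|^2-|Z|^2\big\|_F\Big\}. \tag{4}
$$

Condition (3) forces $N$ to exceed an absolute constant. The reverse inequality $\||Z'|-|Z|\|_F\le\operatorname{dist}(Z',Z)$ always holds. Thus the amplitude bound in (4) is optimal up to the value of $C$.

### B. TLS reconstruction errors

Write $Y=|Z|^2+E_Y$ and $A_0=A+E_A$. Call $(\hat A,\hat X)$ a *TLS solution* if $\mathcal J(\hat A,\hat X)\le\mathcal J(A,X)$. Every global minimizer qualifies. Put $\hat Z=\hat A\hat X/\sqrt N$.

**Theorem 2.** Assume (3), and fix $(A,X)$ for which the conclusion of Theorem 1 holds. The following statements hold with an absolute constant $C$.

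(a) For arbitrary errors, $\lambda_a\ge0$ and $\lambda_y>0$, every TLS solution satisfies
$$\operatorname{dist}(\hat Z,Z)\le C\big(\|E_Y\|_F+\sqrt{\lambda_a/\lambda_y}\,\|E_A\|_F\big).$$

(b) Let $E_Y$ and $E_A$ have iid centered Gaussian entries, real and complex respectively, with variances $\sigma_Y^2,\sigma_A^2>0$. Use the maximum likelihood weights $\lambda_y=1/(2\sigma_Y^2)$ and $\lambda_a=1/\sigma_A^2$. With probability at least $1-2e^{-N}$, every TLS solution satisfies
$$\frac{\operatorname{dist}(\hat Z,Z)^2}{MK}\le C\sigma_Y^2\Big(\frac NM+\frac NK\Big),$$
whatever the value of $\sigma_A$.

(c) Let $E_Y=0$ and let $E_A$ be as in (b). With probability at least $1-2e^{-N}$, every pair with $|\hat Z|^2=Y$ and $\|A_0-\hat A\|_F\le\|E_A\|_F$ satisfies
$$\|\hat A-A\|_F^2\le C\sigma_A^2(N^2+M).$$

Part (c) treats (2) with the intensities imposed as a constraint. It reduces the squared sensing error from about $\sigma_A^2MN$ by a factor of order $N/M+1/N$, at every error level. The proof shows that $\hat A=DAG$ or $D\bar AG$ with $G$ invertible. Hence the noiseless intensities of every later signal are exactly consistent with $\hat A$, and need no further correction.

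### C. Conventions

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_{L^2}$ for the root mean square of a random quantity. For vectors, $d(u,v)=\min_{|\omega|=1}\|u-\omega v\|$. The projector onto a subspace $L$ is $P_L$, and $P_L^\perp=I-P_L$. A subscript $J$ selects the columns in $J$. Constants $c,C$ may change from line to line.

A statement holds *with high probability* (whp) if it holds with probability at least $1-e^{-N/C}$ under (3), for some $C$ depending only on its fixed parameters. Standard Gaussian estimates [20] give, whp,
$$
\begin{gathered}
\tfrac12\sqrt M\le\sigma_N(A)\le\|A\|\le2\sqrt M,\qquad \tfrac12\sqrt K\le\sigma_N(X)\le\|X\|\le2\sqrt K,\\
\min_m\|a_m\|\ge\tfrac12\sqrt N,\qquad \min_k\|x_k\|\ge\tfrac12\sqrt N .
\end{gathered}\tag{5}
$$

To treat amplitudes and intensities together, we apply $\nu(z)=\sqrt{1+|z|^2}$ entrywise. This function is convex and 1-Lipschitz, and
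$$
|\nu(z')-\nu(z)|\le\min\big\{\,||z'|-|z||,\ ||z'|^2-|z|^2|\,\big\}. \tag{6}
$$

## III. An averaged Wigner theorem

A competing factorization replaces each sensing vector $a$ by a vector $\phi$, and each signal $x$ by a vector $\psi$. A change of basis makes $\phi$ isotropic. We assume no regularity in how $\phi$ depends on $a$.

**Theorem 3.** For every $\delta>0$ there are $\epsilon>0$ and $N_0$ such that the following holds for all $N\ge N_0$. Let $(a,\phi)$ and $(x,\psi)$ be independent pairs of random vectors in $\mathbb C^N$, with $a$ and $x$ standard complex Gaussian. Suppose
$$
\mathbb E\phi\phi^*=I,\qquad \mathbb E\|\psi\|^2\le(1+\epsilon)N,\qquad \mathbb E\big||\phi^*\psi|-|a^*x|\big|\le\epsilon\sqrt N .
$$
Then for some unitary $U$, either $\mathbb E\,d(\phi,Ua)^2\le\delta^2N$ or $\mathbb E\,d(\phi,U\bar a)^2\le\delta^2N$.

*Proof.* It suffices to take any sequence of instances with $N\to\infty$ and $\epsilon\to0$, and to obtain an error $o(N)$.

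Put $f=a^*x/\sqrt N$ and $g=\phi^*\psi/\sqrt N$. All moments of $f$ are bounded, and $|g|-|f|\to0$ in probability. So $(|f|^2-|g|^2)_+\to0$ in $L^2$. Since $\mathbb E|f|^2=1$ and $\mathbb E|g|^2=\mathbb E\|\psi\|^2/N\le1+\epsilon$, it follows that
$$\mathbb E\big||g|^2-|f|^2\big|\to0,\qquad \mathbb E\|\psi\|^2/N\to1. \tag{7}$$

*Step 1: $\phi\phi^*$ is nearly quadratic in $a$.* Define
$$
r=\frac{\|\phi\|^2}N,\quad \alpha=\frac{2}{1+r}\mathbf 1_{\{\|a\|^2\le2N\}},\quad P=\frac{\alpha\,\phi\phi^*}{N},\quad T=\mathbb E\big[P\otimes(aa^*-I)\big].
$$
Define $r',\alpha',P',T'$ in the same way from $(x,\psi)$. Note that $\|P\|_F=\alpha r\le2$. The entries $\chi_{ij}=a_i\bar a_j-\delta_{ij}$ are orthonormal in $L^2$, so Bessel's inequality gives
$$\|T\|_F^2\le\mathbb E\|P\|_F^2=\mathbb E\,\alpha^2r^2. \tag{8}$$

By independence,
$$
\operatorname{tr}(TT')=\mathbb E\big[\alpha\alpha'|g|^2w\big],\qquad w=|f|^2+1-\frac{\|a\|^2+\|x\|^2}{N}.
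$$
Where $\alpha\alpha'\ne0$ we have $w\ge-3$, and hence
$$(|g|^2-|f|^2)w\ge-(|f|^2-|g|^2)_+|w|-3\big||g|^2-|f|^2\big|.$$
The right side tends to zero in $L^1$. Therefore
$$\operatorname{tr}(TT')\ge\mathbb E\big[\alpha\alpha'|f|^2(|f|^2-1)\big]-o(1).$$

Let $F(a,x)=|f|^2(|f|^2-1)-1$, and let $b$ be an independent copy of $a$. By Cauchy–Schwarz,
$$
|\mathbb E\,\alpha\alpha'F|^2\le16\,\mathbb E_{a,b}\big|\mathbb E_xF(a,x)F(b,x)\big|.
$$
The inner expectation is a fixed polynomial in the Gram matrix of $a/\sqrt N$ and $b/\sqrt N$. It vanishes when that matrix is the identity, so the right side tends to zero. We obtain
$$\operatorname{tr}(TT')\ge\mathbb E\alpha\,\mathbb E\alpha'-o(1). \tag{9}$$

When $\|a\|^2\le2N$, direct expansion gives
$$
2\alpha-\alpha^2r^2=3-2r+\frac{(1-r)^2(1+2r)}{(1+r)^2}.
$$
Both $\alpha$ and $\alpha r$ are bounded, so the indicator changes their moments by $o(1)$. Using $\mathbb Er=1$ and $2\mathbb E\alpha-1\le(\mathbb E\alpha)^2$, we get
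$$
\mathbb E\,\alpha^2r^2\le(\mathbb E\alpha)^2-\mathbb E\frac{(1-r)^2}{1+r}+o(1). \tag{10}
$$
By (7), the same holds for the primed variables. Jensen's inequality places $\mathbb E\alpha$ and $\mathbb E\alpha'$ in $[1-o(1),2]$.

Now compare (8)–(10) with $\operatorname{tr}(TT')\le\|T\|_F\|T'\|_F$. This forces $\mathbb E[(1-r)^2/(1+r)]\to0$ and $\|T\|_F=\mathbb E\alpha+o(1)$. Hence $r\to1$ and $\alpha\to1$ in probability. The three numbers $\|T\|_F^2$, $\mathbb E\|P\|_F^2$ and $\mathbb E\operatorname{tr}P^3$ therefore all tend to one.

*Step 2: a third moment.* Let $B_{ij}=\mathbb E[P\chi_{ij}]$ and $Q=\sum B_{ij}\bar\chi_{ij}$. Then $Q$ is the $L^2$ projection of $P$ onto the span of the $\chi_{ij}$, so
$$\mathbb E\|P-Q\|_F^2=\mathbb E\|P\|_F^2-\|T\|_F^2\to0.$$
Also $\mathbb E\|Q\|_F^4=O(1)$ by T1. Thus $\mathbb E\operatorname{tr}Q^3\to1$. Wick's formula reads
$$\mathbb E\,\chi_{ij}\chi_{kl}\chi_{mn}=\delta_{jk}\delta_{lm}\delta_{ni}+\delta_{il}\delta_{kn}\delta_{mj}.$$
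If $\Gamma$ denotes transposition of the second tensor factor, it yields
$$
\operatorname{tr}T^3+\operatorname{tr}(T^\Gamma)^3=\mathbb E\operatorname{tr}Q^3\to1. \tag{11}
$$
Both $T$ and $T^\Gamma$ are Hermitian, and they have the same Frobenius norm.

*Step 3: one eigenvalue is close to one.* For a unit vector $e$, Bessel's inequality and $\alpha^2r\le1$ give
$$\|(e^*\otimes I)T\|_F^2\le\mathbb E\|Pe\|^2\le1/N.$$
The same bound holds for $T^\Gamma$. Let $\xi$ be a unit eigenvector of either matrix, with eigenvalue $\lambda\neq0$. Reshaped as an $N\times N$ matrix $W$, it satisfies
$$\|W\|\le\frac{1}{|\lambda|\sqrt N}. \tag{12}$$
The singular value decomposition of $W$ shows that $\|(\xi\xi^*)^\Gamma\|=\|W\|^2$.

Fix $\theta>0$. Take orthonormal eigenvectors $\xi_i$ of $T$, and $\xi_j'$ of $T^\Gamma$, for all eigenvalues exceeding $\theta$ in modulus. There are $O(\theta^{-2})$ of them. Each of the families $\{\xi_i\xi_i^*\}$ and $\{(\xi_j'\xi_j'^*)^\Gamma\}$ is orthonormal. By (12), inner products between the families have modulus at most $1/(\theta^2N)$.

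The inner products of $T$ with these matrices are the chosen eigenvalues. So their squares, over both families together, sum to at most $1+o(1)$. The remaining eigenvalues contribute at most $2\theta+o(1)$ to (11). Hence some eigenvalue is at least $1-2\theta-o(1)$. As $\theta$ is arbitrary, some eigenvalue $\lambda$ is at least $1-o(1)$.

*Step 4: the unitary.* Suppose $\lambda$ belongs to $T^\Gamma=\mathbb E[P\otimes(\bar a\bar a^*-I)]$. If it belongs to $T$, replace $a$ by $\bar a$ below. Put $G=\sqrt NW$. Dropping the negative term in $\xi^*T^\Gamma\xi$ gives
$$\mathbb E\big[\alpha|\phi^*Ga|^2\big]/N^2\ge1-o(1).$$
We have $\|G\|_F^2=N$, and $\|G\|\le1+o(1)$ by (12). A unitary polar factor $U$ of $G$ therefore satisfies
$$\|G-U\|_F^2\le2N-2N/\|G\|=o(N).$$
Since $\alpha r\le2$, it follows that $\mathbb E[\alpha|\phi^*Ua|^2]/N^2\ge1-o(1)$.

The variable $\alpha|\phi^*Ua|^2/N^2$ is at most $\alpha r\|a\|^2/N$, which is bounded by $4$ and tends to one in probability. Thus $|\phi^*Ua|/N\to1$ in probability. Finally,
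$$\mathbb E\,d(\phi,Ua)^2=2N-2\,\mathbb E|\phi^*Ua|=o(N).\qquad\blacksquare$$

## IV. Linearly many sensors and signals

### A. A transfer principle

In a finite sample, a competitor's rows and columns may depend on all of $A$ and $X$. We show that only $O(N^2)$ bits of this dependence affect a Lipschitz average. Conditioning on that much information moves a typical Gaussian row or column by a small relative amount when $M,K\gg N$.

**Lemma 1.** Let $\ell:\mathbb C^3\to\mathbb R$ be Lipschitz, let $\gamma>0$, and let $M,K\ge C(\ell,\gamma)N$. Let $\mathcal E$ be an event of probability at least $e^{-N^2}$ on which (5) holds. Fix $n\le2N$. Suppose each outcome in $\mathcal E$ is measurably assigned vectors $\phi_m,\psi_k\in\mathbb C^n$ and unit vectors $v_k\in\mathbb C^N$ such that
$$
\sum_m\|\phi_m\|^2\le4MN,\qquad\sum_k\|\psi_k\|^2\le4KN,\qquad
\frac1{MK}\sum_{m,k}\ell\Big(Z_{mk},\frac{\phi_m^*\psi_k}{\sqrt N},a_m^*v_k\Big)\ge\mu .
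$$
Then there are independent random tuples $(a,\phi,\tilde a)$ and $(x,\psi,v,\tilde x)$ with these properties.

1. The pair $(a,\phi)$ is $(a_m,\phi_m)$ for a random outcome in $\mathcal E$ and an independent uniform index $m$. The triple $(x,\psi,v)$ arises in the same way from a uniform index $k$.
2. The vectors $\tilde a,\tilde x$ are standard Gaussian, and $\|a-\tilde a\|_{L^2},\|x-\tilde x\|_{L^2}\le\gamma\sqrt N$.
3. $\mathbb E\,\ell(a^*x/\sqrt N,\phi^*\psi/\sqrt N,a^*v)\ge\mu-\gamma$.

*Proof.* Write $p=(a,\phi)$ and $q=(x,\psi,\sqrt Nv)$, and denote the summand by $\ell(p,q)$. Each outcome $\omega\in\mathcal E$ defines a function of an unrestricted argument $q$,
$$F_\omega(q)=\frac1M\sum_m\ell(p_m(\omega),q).$$
We measure such functions in the norm $\|F\|_\sharp=\sup_q|F(q)|/(1+\|q\|^2/N)$.

Fix $\omega$. Sample $s\ge N$ row indices independently and uniformly, and let $\hat F$ be the average over the sample. Symmetrization and T4 give
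$$
\mathbb E\sup_{\|q\|\le R\sqrt N}|\hat F(q)-F_\omega(q)|\le C_\ell R\sqrt{N/s}.
$$
Summing over $R=2^j$, $j\ge0$, with weights $4^{1-j}$ gives $\mathbb E\|\hat F-F_\omega\|_\sharp\le C_\ell\sqrt{N/s}$. By Markov's inequality, some sample attains this bound up to a constant and forms an $s\times(N+n)$ matrix of Frobenius norm at most $C\sqrt{sN}$.

Changing that matrix by $t\sqrt s$ in operator norm changes $\hat F$ by at most $C_\ell t$ in $\|\cdot\|_\sharp$. By T5, a fixed collection of $\exp(CsN/t^2)$ matrices achieves this accuracy. Choose $s/N$ large and $t$ small, depending only on $\ell$ and $\gamma$. Then $\mathcal E$ splits into at most $e^{C'N^2}$ classes, within each of which
$$\|F_\omega-F_{\omega'}\|_\sharp\le\gamma/10.$$
Here $C'$ depends only on $\ell$ and $\gamma$.

Some class has probability at least $e^{-(C'+1)N^2}$. Draw $\omega$ and $\omega'$ independently, conditioned on this class. Take a uniform row from $\omega$ and a uniform column from $\omega'$. The expectation in 3) is then $\mathbb EF_\omega(q_k(\omega'))$. Since $\mathbb E\|q_k\|^2\le9N$, it is within $\gamma$ of $\mathbb EF_{\omega'}(q_k(\omega'))$, which is at least $\mu$.

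Finally, T2 couples each of the two draws, separately, to an unconditioned Gaussian pair at mean squared distance at most $(C'+1)N^2$. A uniform row or column moves by at most $(C'+1)N^2/\min(M,K)\le\gamma^2N$ in mean square. $\blacksquare$

The failure events used below are semialgebraic, so witnesses to failure can be chosen measurably.

### B. Distant competitors

**Proposition 1.** For every $\delta>0$ there is $\epsilon>0$ such that the following holds whp. Suppose the columns of $Z'$ lie in an $N$-dimensional subspace $L$, and $\||Z'|-|Z|\|_F\le\epsilon\sqrt{MK}$. Then for some $D$,
$$
\min\big\{\|P_L^\perp DA\|_F,\ \|P_L^\perp D\bar A\|_F\big\}\le\delta\sqrt{MN}.
$$

*Proof.* For fixed small $\epsilon$, whp $\|Z\|_F\le\|A\|\|X\|\le(1+\epsilon)\sqrt{MK}$. Let $\mathcal E$ be the event that this bound and (5) hold but the conclusion fails. Suppose $\mathbb P(\mathcal E)\ge e^{-N^2}$.

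On $\mathcal E$, write a witness as $Z'=\Phi\Psi/\sqrt N$, where $\Phi$ spans $L$ and $\Phi^*\Phi=MI$. Then $\|\Psi\|_F\le(1+2\epsilon)\sqrt{KN}$. Apply Lemma 1 to the rows $\phi_m^*$ of $\Phi$ and the columns $\psi_k$ of $\Psi$, with $\gamma=\epsilon$, arbitrary $v_k$, and $\ell(z,h,t)=-||h|-|z||$.

Property 1) gives $\mathbb E\phi\phi^*=I$, $\mathbb E\|\psi\|^2\le(1+2\epsilon)^2N$ and $\mathbb Eaa^*\preceq4I$. By independence,
$$
\|a^*x-\tilde a^*\tilde x\|_{L^2}\le\|a^*(x-\tilde x)\|_{L^2}+\|(a-\tilde a)^*\tilde x\|_{L^2}\le3\epsilon\sqrt N .
$$
With property 3), this gives $\mathbb E||\phi^*\psi|-|\tilde a^*\tilde x||\le5\epsilon\sqrt N$.

For $\epsilon\le\delta/2$ small enough and $N$ large, Theorem 3 applies to $(\tilde a,\phi)$ and $(\tilde x,\psi)$ with accuracy $\delta/2$. In its first case we get $\mathbb E\,d(\phi,Ua)^2\le\delta^2N$. By 1), some outcome in $\mathcal E$ then satisfies $\|\Phi U-DA\|_F\le\delta\sqrt{MN}$ for some $D$. Since $P_L^\perp\Phi=0$, this contradicts the choice of witness. The second case gives the same contradiction with $\bar A$. $\blacksquare$

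### C. Nearby competitors

A small perturbation $H$ changes the intensities to first order by $2\operatorname{Re}(\bar Z_{mk}H_{mk})$. The next result constrains the low-rank perturbations for which this change is small. Let $h_k$ be the $k$th column of $H$, and let $\Pi_k$ project onto $x_k^\perp$.

**Proposition 2.** For every $\kappa>0$ there is $\epsilon>0$ such that the following holds whp. If $\operatorname{rank}H\le2N$, $\|H\|_F^2=MK$ and $\sum_{m,k}|\operatorname{Re}(\bar Z_{mk}H_{mk})|\le\epsilon MK$, then
$$\sum_k\|\Pi_kA^*h_k\|\le\kappa MK .$$

*Proof.* Put $\lambda=\kappa/10$. Let $[z]_b=z\min(1,b/|z|)$ denote clipping at level $b$.

*Step 1: a Lipschitz test.* There is $b=b(\lambda)$ such that, whp,
$$
\sup_{\|v\|=1}\|Av-[Av]_b\|\le\lambda\sqrt M. \tag{13}
$$
Indeed, for fixed $v$ and large $b$ the norm has mean at most $\lambda\sqrt M/3$. It is 1-Lipschitz in $A$ and $\|A\|$-Lipschitz in $v$. So T1 and a net of the unit sphere give (13).

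Set $b'=b/\lambda$, $h_\circ=[h]_{b'}$ and $t_\circ=[t]_b$. If $\|h\|_{L^2}\le1$ and $\|t-t_\circ\|_{L^2}\le\lambda$, then
$$
\mathbb E|ht-h_\circ t_\circ|\le\lambda+b\,\mathbb E|h-h_\circ|\le2\lambda. \tag{14}
$$
The same holds with $\bar t$ in place of $t$.

Choose $\theta>0$ with $bb'\theta^2\le\lambda$, and then $\epsilon>0$ with $2b\epsilon/\theta\le\lambda$. With $S=S(z)=[z/\theta]_1$, define the bounded Lipschitz function
$$
\begin{aligned}
\ell(z,h,t)&=\operatorname{Re}(h_\circ\bar t_\circ)-2\operatorname{Re}(\bar Sh_\circ)\operatorname{Re}(\bar St_\circ)\\
&=(1-|S|^2)\operatorname{Re}(h_\circ\bar t_\circ)-\operatorname{Re}(\bar S^2h_\circ t_\circ).
\end{aligned}\tag{15}
$$

Suppose that, with probability at least $e^{-N^2}$, (5) and (13) hold and some $H$ violates the proposition. Choose unit vectors $v_k\perp x_k$ with $v_k^*A^*h_k=\|\Pi_kA^*h_k\|$. The average of $\operatorname{Re}(H_{mk}\overline{a_m^*v_k})$ then exceeds $10\lambda$. Use (14), the first line of (15), and $|\operatorname{Re}(\bar Sh_\circ)|\le|\operatorname{Re}(\bar zh)|/\theta$. They show that the average of $\ell(Z_{mk},H_{mk},a_m^*v_k)$ is at least $7\lambda$.

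*Step 2: transfer.* Write $H=\Phi\Psi/\sqrt N$ with $\Phi^*\Phi=MI_{2N}$, so that $\|\Psi\|_F^2=KN$. Apply Lemma 1. Below, $o(1)$ refers to $\gamma\to0$ and $N\to\infty$, with $\kappa$ and $\ell$ fixed. Put
$$
h=\phi^*\psi/\sqrt N,\qquad t=a^*v,\qquad u=\tilde x/\|\tilde x\|,\qquad z=\tilde a^*u .
$$
Property 1) and (13) give $\|h\|_{L^2}=1$, $\|t-t_\circ\|_{L^2}\le\lambda$ and $v\perp x$. The variable $z$ is standard Gaussian and independent of the column tuple. We have $\|u-x/\sqrt N\|_{L^2}=o(1)$. As in Proposition 1, this yields $\|z-a^*x/\sqrt N\|_{L^2}=o(1)$.

Let $\zeta$ be the indicator of $\|a-\tilde a\|^2\le\gamma N$. It vanishes with probability at most $\gamma$. Hence $\mathbb E[\zeta\,\ell(z,h,t)]\ge7\lambda-o(1)$. The first term in the second line of (15) contributes at most $bb'\,\mathbb P(|z|<\theta)\le\lambda$. Removing the clipping by (14), we find
$$
\big|\mathbb E[\zeta\,\overline{S(z)}^{\,2}\,h\,t]\big|\ge4\lambda-o(1). \tag{16}
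$$

*Step 3: the left side of (16) is small.* Let $v'=v-(u^*v)u$, which is orthogonal to $u$. Consider the kernels
$$k_0=S(\tilde a^*u)^2,\qquad k_1=S(\tilde a^*u)^2\,\overline{\tilde a^*v'}.$$
They define integral operators from $L^2$ of the column tuple to $L^2$ of the row tuple. We claim that both have norm at most $\sqrt2/N$.

Since $S(e^{i\vartheta}z)^2=e^{2i\vartheta}S(z)^2$, the function $S^2$ expands in the normalized complex Hermite polynomials $H_{j+2,j}$, $j\ge0$. The Wiener–Itô isometry [21] identifies the chaos of bidegree $(p,q)$ with $\operatorname{Sym}^p(\mathbb C^N)\otimes\operatorname{Sym}^q(\overline{\mathbb C^N})$. Under this identification,
$$
H_{p,q}(\tilde a^*u)\leftrightarrow u^{\otimes p}\otimes\bar u^{\otimes q},\qquad
H_{p,q}(\tilde a^*u)\overline{\tilde a^*v'}\leftrightarrow u^{\otimes p}\otimes\sqrt{q+1}\operatorname{Sym}(\bar u^{\otimes q}\otimes\bar v').
$$
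Every term that occurs has $p\ge2$. So under one fixed isometry, each kernel, as a function of $\tilde a$, becomes $u\otimes u\otimes\xi$. Here $\xi$ depends on the column tuple and $\|\xi\|\le1$. For any scalar function $w$ of that tuple,
$$
\|\mathbb E[w\,u\otimes u\otimes\xi]\|^2\le\big\|\mathbb E(u\otimes u)(u\otimes u)^*\big\|\ \mathbb E|w|^2=\frac{2\,\mathbb E|w|^2}{N(N+1)},
$$
because $u$ is uniform on the sphere. This proves the claim.

Apply the claim coordinate by coordinate. For vector functions $p$ of the row tuple and $q$ of the column tuple, it gives
$$
|\mathbb E[\bar k_i\,p^*q]|\le\frac{\sqrt2}{N}\|p\|_{L^2}\|q\|_{L^2}. \tag{17}
$$
Now split $t=(a-\tilde a)^*v+\tilde a^*v'+(u^*v)z$ in (16).

- For the first term, use (17) with $k_0$, $p=\zeta\phi\otimes(a-\tilde a)$ and $q=\psi\otimes v/\sqrt N$. The contribution is at most $2\sqrt\gamma$.
- For the second, use (17) with $k_1$, $p=\zeta\phi$ and $q=\psi/\sqrt N$. The contribution is at most $2/\sqrt N$.
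- For the third, $v\perp x$ gives $|u^*v|\le\|u-x/\sqrt N\|$. The contribution is $o(1)$ by Cauchy–Schwarz.

For small $\gamma$ and large $N$, this contradicts (16). $\blacksquare$

## V. Stability and TLS errors

### A. One subspace controls the whole field

We need one more estimate. It says that a competitor with nearly the right moduli and nearly the right row space is close to the true field.

**Proposition 3.** There are absolute constants $\beta\in(0,1)$ and $C_0\ge1$ such that the following holds whp for every set $J$ of at least $(1-\beta)K$ columns. First, $\sigma_N(X_J)\ge\sqrt K/2$. Second, let $P$ be an orthogonal projector of rank $N$, and let $Z'\in\mathbb C^{M\times|J|}$ satisfy $Z'P=Z'$. Then
$$
\min_D\|Z'-DZ_J\|_F\le C_0\big(\|\nu(Z')-\nu(Z_J)\|_F+\|Z_J(I-P)\|_F\big). \tag{18}
$$

The proof is in Appendix B. The model is invariant under transposition. So whp, whenever the columns of $Z'\in\mathbb C^{M\times K}$ lie in an $N$-dimensional space $L$, we also have
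$$
\min_{D'}\|Z'-ZD'\|_F\le C_0\big(\|\nu(Z')-\nu(Z)\|_F+\|P_L^\perp Z\|_F\big). \tag{19}
$$

### B. Proof of Theorem 1

We first fix the constants. Put $\kappa=\beta/(100C_0^2)$, and let $\epsilon_2\le\kappa$ be admissible for this $\kappa$ in Proposition 2. Put $\delta=\epsilon_2/(4C_0)$, and let $\epsilon_1$ be admissible for this $\delta$ in Proposition 1. Finally put
$$\epsilon=\min\{\epsilon_1^2/110,\ \epsilon_2/(20C_0)\}.$$
We work on the event where (5), (19) and the three propositions hold.

Let $\operatorname{rank}Z'\le N$. Write $\Delta=\operatorname{dist}(Z',Z)$ and $\rho=\|\nu(Z')-\nu(Z)\|_F$. By (6), it suffices to prove $\rho\ge\epsilon\Delta$. Suppose instead that $\rho<\epsilon\Delta$. After applying phases and possibly conjugation to $Z'$, we may assume $\Delta=\|Z'-Z\|_F$.

*Step 1: $\Delta$ is small.* By (5), $\|Z\|_F\le4\sqrt{MK}$ and $\|\nu(Z)\|_F\le5\sqrt{MK}$. Thus $\Delta\le9\sqrt{MK}+\rho$, which gives $\Delta\le10\sqrt{MK}$ and $\rho\le\sqrt{MK}$. By Cauchy–Schwarz,
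$$
\big\||Z'|-|Z|\big\|_F^2\le\sum_{m,k}\big||Z'_{mk}|^2-|Z_{mk}|^2\big|\le\rho\big(2\|\nu(Z)\|_F+\rho\big)\le11\epsilon\Delta\sqrt{MK}. \tag{20}
$$
This is at most $\epsilon_1^2MK$, so Proposition 1 supplies a matrix $D$. Apply (19) to $D^*Z'$ or to its conjugate, as appropriate. We obtain
$$\eta:=\Delta/\sqrt{MK}\le C_0(10\epsilon+2\delta)\le\epsilon_2 .$$

*Step 2: linearization.* Put $H=(Z'-Z)/\eta$. It has rank at most $2N$, and $\|H\|_F^2=MK$. Entrywise,
$$2\eta\operatorname{Re}(\bar ZH)=|Z'|^2-|Z|^2-\eta^2|H|^2.$$
So (20) gives
$$
\sum_{m,k}|\operatorname{Re}(\bar Z_{mk}H_{mk})|\le\tfrac12(11\epsilon+\eta)MK\le\epsilon_2MK .
$$
Let $z_k$ be the $k$th column of $Z$. The column phases of $Z'$ are optimal, so $z_k^*h_k$ is real. Hence $\sum_k|z_k^*h_k|\le\kappa MK$.

The component of $A^*h_k$ along $x_k$ has norm $\sqrt N|z_k^*h_k|/\|x_k\|\le2|z_k^*h_k|$. Proposition 2 bounds the orthogonal component. Together they give
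$$\sum_k\|A^*h_k\|\le3\kappa MK.$$
Let $J$ consist of the indices with $\|A^*h_k\|\le3\kappa M/\beta$. Then $|J|\ge(1-\beta)K$. If $P_A$ projects onto the range of $A$, (5) gives
$$\|P_A(Z'_J-Z_J)\|_F\le6\kappa\Delta/\beta. \tag{21}$$

*Step 3: contraction.* Choose a rank-$N$ orthogonal projector $P$ with $Z_J'P=Z_J'$. Since $P_AZ=Z$,
$$Z_J(I-P)=-P_A(Z_J'-Z_J)(I-P).$$
By (18) and (21), there is a new diagonal unitary $D$ with
$$\|Z_J'-DZ_J\|_F\le C_0(\epsilon+6\kappa/\beta)\Delta .$$
Let $L$ be an $N$-dimensional space containing the columns of $D^*Z'$. As $\|X\|\le4\sigma_N(X_J)$,
$$
\|P_L^\perp Z\|_F\le4\|P_L^\perp Z_J\|_F\le4C_0(\epsilon+6\kappa/\beta)\Delta .
$$
Applying (19) to $D^*Z'$ now yields
$$
\Delta\le C_0\big[\epsilon+4C_0(\epsilon+6\kappa/\beta)\big]\Delta\le\Delta/2 .
$$
This is a contradiction, since $\Delta>0$. $\blacksquare$

### C. Proof of Theorem 2

Put $R=|\hat Z|^2-|Z|^2$. The inequality $\mathcal J(\hat A,\hat X)\le\mathcal J(A,X)$ implies
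$$
\|R\|_F^2\le2\langle E_Y,R\rangle+(\lambda_a/\lambda_y)\|E_A\|_F^2. \tag{22}
$$
Cauchy–Schwarz and Theorem 1 give (a).

For the other parts, let $F$ be a polynomial map of degree at most four from $\mathbb R^p$ to a real Euclidean space. Let $g$ be standard Gaussian in that space. With probability at least $1-e^{-p}$,
$$
\langle g,F(\vartheta)\rangle\le C\sqrt p\,\|F(\vartheta)\|\quad\text{for all }\vartheta. \tag{23}
$$
To see this, note that the half-spaces with normals $F(\vartheta)$ have VC dimension $O(p)$ by T3. The Gaussian measure of the symmetric difference of two such half-spaces is the angle between their normals divided by $\pi$. So by T3 the unit normals have covering numbers at most $(C/t)^{Cp}$. Dudley's entropy bound and Gaussian concentration [20] give (23).

For (b), $R$ is a polynomial of degree four in $2N(M+K)$ real parameters. Also $\|E_A\|_F^2\le4\sigma_A^2MN$ with probability at least $1-e^{-MN}$. Then (22) and (23) give $\|R\|_F^2\le C\sigma_Y^2N(M+K)$, and Theorem 1 applies.

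For (c), Theorem 1 gives $\operatorname{dist}(\hat Z,Z)=0$. Comparing column spaces shows that $\hat A=DAG$ or $D\bar AG$ with $G$ invertible. In each case $\hat A-A$ lies in the image of a quadratic map of $2M+2N^2$ real parameters. The hypothesis on $\hat A$ gives
$$\|\hat A-A\|_F^2\le2\operatorname{Re}\langle E_A,\hat A-A\rangle.$$
Apply (23) to each of the two maps. $\blacksquare$

## VI. Conclusion

For Gaussian sensing vectors and signals in the range (3), intensities alone determine the complex field, up to its symmetries, with a dimension-free stability constant. In multi-signal TLS, the nominal sensing matrix is therefore needed only to select the row phases, the conjugation and a basis of $\mathbb C^N$.

We have not computed the constants, and the proof uses isotropic Gaussian signals. Structured signals, such as the binary images in [1], are not covered. The main remaining question is computational: whether a global solution can be found in polynomial time from $O(N)$ sensors and signals with no calibration.

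## Appendix A: Standard tools

Facts without a separate citation can be found in [20], [22].

**T1 (Gaussian concentration and moments).** Let $g$ be a standard complex Gaussian vector. If $F$ is $B$-Lipschitz, then $\mathbb P(F(g)-\mathbb EF(g)>t)\le e^{-t^2/B^2}$. The distance from $g$ to a set of probability at least $1/2$ exceeds $t$ with probability at most $e^{-t^2}$. For Hilbert-valued polynomials in $g$ of degree at most two, the $L^4$ norm is at most $C$ times the $L^2$ norm.

**T2 (Transportation [17]).** The law of $g$ conditioned on an event of probability $p$ can be coupled to the law of $g$ at mean squared distance at most $\log(1/p)$.

**T3 (VC bounds).** Consider a family of sets defined by a fixed Boolean formula in boundedly many inequalities, each polynomial of bounded degree in $p$ real parameters. It has VC dimension $O(p)$ [23]. Its $L^1$ covering numbers under any probability measure are at most $(C/t)^{Cp}$ for $0<t<1$. For $K$ independent points, not necessarily identically distributed, the expected uniform deviation of the counts from their means is $O(\sqrt{pK})$.

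**T4 (Vector contraction [24]).** For a $B$-Lipschitz function $\ell$ on $\mathbb R^j$ and independent random signs,
$$
\mathbb E\sup_q\sum_i\varepsilon_i\ell(f_i(q))\le\sqrt2B\,\mathbb E\sup_q\sum_{i,l}\varepsilon_{il}f_{il}(q).
$$

**T5 (Dual Sudakov inequality).** A Frobenius ball of radius $R$ in $\mathbb C^{s\times n}$ is covered by $\exp(CR^2(s+n)/t^2)$ operator-norm balls of radius $t$.

**T6 (Nets).** Let $0<t<1$. The $M\times K$ matrices of rank at most $r$ in the unit Frobenius ball have a $t$-net of size $(C/t)^{Cr(M+K)}$ [25]. The rank-$r$ orthogonal projectors on $\mathbb C^K$ have an operator-norm $t$-net of size $(C/t)^{CrK}$.

## Appendix B: Proof of Proposition 3

Put $\sigma_0=\sqrt{MK/N}$, the scale of the nonzero singular values of $Z$. A competitor may have a few much larger singular values. The next two lemmas handle them.

**Lemma 2.** Whp, every matrix $R$ of rank $r\le N$ satisfies
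$$\|R\|_F\le C\big(\|\nu(Z+R)-\nu(Z)\|_F+\sqrt r\,\sigma_0\big).$$

*Proof.* By symmetry, assume $M\le K$. Condition on an $A$ satisfying its bounds in (5). Each entry $z$ of $Z$ is then a circular Gaussian of variance at least $1/4$.

Fix $h\in\mathbb C\setminus\{0\}$. With probability at least $c$, we have $|z|\ge1/2$ and the angle between $z$ and $h$ is at most $\pi/3$. In that case convexity gives
$$\nu(z+h)-\nu(z)\ge\operatorname{Re}(\bar zh)/\nu(z)\ge c|h|.$$
So for fixed $R$, the variable $F_R=\|\nu(Z+R)-\nu(Z)\|_F$ has $\mathbb EF_R^2\ge c\|R\|_F^2$. It is $4\sqrt{M/N}$-Lipschitz in $X$. When $\|R\|_F\ge C\sqrt{M/N}$, T1 therefore gives
$$\mathbb P\big(F_R<c\|R\|_F\big)\le\exp(-c\|R\|_F^2N/M).$$

For $r\ge1$ and $j\ge0$, consider the shell $t\le\|R\|_F\le2t$ with $t=2^jB\sqrt r\sigma_0$. On it, the failure probability is at most $\exp(-c4^jB^2rK)$. By T6, the rank-$r$ matrices in the shell have a net of small fixed relative accuracy and size $e^{CrK}$. The function $F_R$ is 1-Lipschitz in $R$. For a large absolute $B$, a union bound over the nets, $j$ and $r$ proves the claim. $\blacksquare$

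**Lemma 3.** There are absolute constants $\beta,C>0$ such that, for each $\tau\in(0,1)$, the following holds whp with some constant $C_\tau$. For every $A'\in\mathbb C^{M\times N}$, every $R$ of rank $r\le N$, and every $J$ with $|J|\ge(1-\beta)K$,
$$
\begin{aligned}
\sqrt{K/N}\,\min_D\|A'-DA\|_F\le{}&C\big\|\big(\nu(A'X/\sqrt N+R)-\nu(Z)\big)_J\big\|_F+C\tau\|R\|_F\\
&+C_\tau(\|A'\|+\|A\|)\sqrt{rK/N}.
\end{aligned}
$$

*Proof.* Fix $u,u'\in\mathbb C^N$ with $\|u\|\ge1/2$, and fix $e\in\mathbb C$. For a standard Gaussian $x$, put
$$q=|u'^*x+e|^2-|u^*x|^2,\qquad b=\|u\|+\|u'\|+|e|.$$
We have $\|q\|_{L^2}\ge c\,b\,d(u,u')$. If $|e|\le2(\|u\|+\|u'\|)$, this follows from
$$
\operatorname{Var}q\ge\|u'u'^*-uu^*\|_F^2\ge\tfrac12d(u,u')^2(\|u\|^2+\|u'\|^2).
$$
Otherwise it follows from $\mathbb Eq\ge\frac34|e|^2$.

By T1 and the Paley–Zygmund inequality, $|q|\ge\|q\|_{L^2}/2$ with probability at least an absolute $p_0>0$. By Markov's inequality, $\nu(u'^*x+e)+\nu(u^*x)\le Cb$ except with probability $p_0/2$. Dividing, we find that with probability at least $p_0/2$,
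$$
|\nu(u'^*x+e)-\nu(u^*x)|\ge c\,d(u,u'). \tag{24}
$$

Take $\beta\le p_0/8$. For a fixed subspace $E\subset\mathbb C^K$ of dimension at most $N$, define a set $\mathcal G_E$ of matrices $X$ as follows. We require that, for all such $u,u'$ and all $(e_k)\in E$, at least $2\beta K$ of the pairs $(x_k,e_k)$ satisfy (24).

After removing square roots, (24) is a condition of the type in T3 with $O(N)$ parameters. Its right side counts as one more parameter. T3 and the bounded differences inequality give $\mathbb P(X\in\mathcal G_E)\ge1-e^{-cK}$ for $K\ge CN$.

For each $1\le r\le N$, take a $\tau$-net of $r$-dimensional subspaces from T6. By T1 and a union bound, whp $X$ is within Frobenius distance $C_\tau\sqrt{rK}$ of $\mathcal G_E$ for every $E$ in every net. For $r=0$, whp $X\in\mathcal G_{\{0\}}$.

Given $R$, project its rows onto the nearest net subspace $E$. The result $\tilde R$ satisfies $\|R-\tilde R\|_F\le\tau\|R\|_F$. Choose a nearby $\tilde X\in\mathcal G_E$. In row $m$, use $u=a_m/\sqrt N$ and $u'=a_m'/\sqrt N$. At least $\beta K$ indices in $J$ satisfy (24). Summing squares over the rows gives
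$$
\sqrt{K/N}\,\min_D\|A'-DA\|_F\le C\big\|\big(\nu(A'\tilde X/\sqrt N+\tilde R)-\nu(A\tilde X/\sqrt N)\big)_J\big\|_F .
$$
Since $\nu$ is 1-Lipschitz, replacing $\tilde X$ and $\tilde R$ by $X$ and $R$ produces the stated error terms. $\blacksquare$

*Proof of Proposition 3.* Decrease $\beta$ if necessary. The Gaussian smallest singular value bound and a union bound over $J$ then give $\sigma_N(X_J)\ge\sqrt K/2$ for all admissible $J$. The $N$ nonzero singular values of $Z_J$ thus lie in $[\sigma_0/4,4\sigma_0]$. Write
$$
\Delta=\min_D\|Z'-DZ_J\|_F,\qquad\rho=\|\nu(Z')-\nu(Z_J)\|_F,\qquad s=\|Z_J(I-P)\|_F .
$$
Let $Q=X_J^+X_J$ be the projector associated with the row space of $X_J$. Since $P$ and $Q$ have equal rank,
$$\|P(I-Q)\|_F=\|Q(I-P)\|_F\le4s/\sigma_0 .$$

The vector of singular values is 1-Lipschitz in the Frobenius norm. So the singular values of $Z'$ above $8\sigma_0$ have squares summing to at most $4\Delta^2$. If $r(t)$ counts the singular values above $t$, then
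$$\int_{8\sigma_0}^\infty t\,r(t)\,dt\le2\Delta^2.$$
For any $\Lambda>1$ there is therefore a $t\in[8\sigma_0,8\Lambda\sigma_0]$ with
$$t^2r(t)\le2\Delta^2/\log\Lambda. \tag{25}$$

Let $R$ be the part of the singular value decomposition of $Z'$ above $t$. It has rank $r=r(t)$, and $\|R\|_F\le2\Delta$. Put $A'=\sqrt N(Z'-R)X_J^+$. Then
$$
\|A'\|+\|A\|\le3t\sqrt{N/K},\qquad
\|Z'-R-A'X_J/\sqrt N\|_F\le t\|P(I-Q)\|_F\le32\Lambda s .
$$

Extend $R$ by zero columns outside $J$. Lemma 3, together with (5) and (25), gives a matrix $D$ with
$$
\|Z'-R-DZ_J\|_F\le\xi:=C(\rho+\Lambda s+\tau\Delta)+\frac{C_\tau\Delta}{\sqrt{\log\Lambda}} .
$$
It follows that $\|\nu(Z+D^*R)-\nu(Z)\|_F\le\rho+\xi$. Lemma 2 and (25) then give $\|R\|_F\le C\xi$. Consequently,
$$
\Delta\le\xi+\|R\|_F\le C(\rho+\Lambda s+\tau\Delta)+\frac{C_\tau\Delta}{\sqrt{\log\Lambda}} .
$$
Here $C$ does not depend on $\tau$ or $\Lambda$. Choose $\tau$ so that $C\tau\le1/4$, and then $\Lambda$ so that $C_\tau/\sqrt{\log\Lambda}\le1/4$. Both choices are absolute, and (18) follows. $\blacksquare$
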